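# Complete Linear CDEs: The Expressivity of Structured Sequence Models at Finite Hidden Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This work compares Structured Linear Controlled Differential Equations (SLiCEs) at a fixed hidden dimension, where existing universality theorems give no information. We prove that the Walsh–Hadamard structure is complete: every linear CDE whose vector field can be evaluated in $s$ arithmetic operations is reproduced to arbitrary accuracy by a Walsh–Hadamard SLiCE of hidden dimension $O(s\log^3 s)$. This dimension does not depend on the accuracy, the length of the input, or the number of channels. A random sparse mask does the same with hidden dimension $O(s\log s)$. For a fixed number of channels, both structures reproduce every dense $n$-dimensional linear CDE exactly, using the optimal $O(n^2)$ parameters. In contrast, block-diagonal and diagonal-plus-low-rank SLiCEs of any fixed hidden dimension need block size or rank $\Omega(n)$, even for some targets with $s=O(n)$. Finally, for symmetric block-sparse masks with a fixed block size of at least three, the largest dense dimension that can be reproduced is polynomially equivalent to the pathwidth of the mask.

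## 1 Introduction

Linear recurrences with input-dependent state-transition matrices underlie sequence models such as Mamba and DeltaNet [13, 27]. Viewed as linear Controlled Differential Equations (CDEs), they are universal when the matrices are dense, but not when they are diagonal [21]. Walker et al. [26] introduced Structured Linear CDEs (SLiCEs) to occupy the ground between these extremes. They proved that block-diagonal, sparse, and Walsh–Hadamard matrices are universal, and Movahedi et al. [20] did so for Diagonal-Plus-Low-Rank (DPLR) matrices.

These theorems let the hidden dimension grow without control. They therefore do not show that a structure saves anything, since a cheap update could be offset by an exponentially larger state. Nor can they rank two universal structures. Walker et al. leave open both the expressivity at finite hidden dimension and the conditions which make a structure expressive [26, Section 6]. We study both questions by asking which linear CDEs a structure of fixed size can reproduce. The four universal structures then separate sharply.

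**Contributions**

1. Walsh–Hadamard SLiCEs are proven to reproduce every linear CDE, whatever its structure, with polylogarithmic overhead (Theorem 4.3). Sparse SLiCEs do so with logarithmic overhead in the hidden dimension (Theorem 4.2).
2. Both structures are shown to contain every dense linear CDE exactly, for all paths and all times, with a parameter count of optimal order.
3. Block-diagonal, DPLR, and banded SLiCEs are shown to obey a rank obstruction at every fixed hidden dimension. This gives an essentially quadratic separation from Walsh–Hadamard SLiCEs (Theorem 4.1).
4. The expressivity of a symmetric mask is characterised, up to polynomial factors, by its treewidth and pathwidth (Theorem 4.4).

**Related work**

Universality of SLiCEs has been extended to path-to-path and generative models [2], again with no bound on the hidden dimension. Results at finite size mainly concern automata, groups, or stacked layers [14, 18, 19, 23, 25]. Realisation on a prescribed mask has been studied for time-invariant linear systems [7].

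The closest result in spirit to completeness is that of Dao et al. [6], who express linear circuits as products of many butterfly factors. A Walsh–Hadamard SLiCE has only one transform and one diagonal matrix per channel, so it must instead spread a circuit across its hidden state and across time. Universal Hamiltonians [5] are an analogue in quantum simulation.

Our constructions use several classical ideas. These are look-ahead pipelining [22], averaging over fast modes [15], diagonal stabilisation [9], the normal form of bilinear algorithms [24], permutation networks [1], planar crossovers [3], and state elimination [17]. The invariant in Theorem 4.1 is a basis-free form of the quasiseparable order [8].

## 2 Background

### 2.1 Linear controlled differential equations

Fix $T>0$ and $d\ge2$. Let $\mathcal X$ be the space of continuous bounded-variation paths $\omega:[0,T]\to\mathbb R^d$ with $\omega_0=0$ and $\omega^1_t=t$, under the 1-variation topology. A *system* of dimension $N$ is a tuple $A=(A^1,\dots,A^d)$ of real $N\times N$ matrices. Its flow is

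$$
\Phi^A_t(\omega)=I+\sum_{i=1}^d\int_0^tA^i\Phi^A_u(\omega)\,\mathrm d\omega^i_u=\sum_wS^w(\omega)_{[0,t]}\,A_w. \tag{1}
$$

Here $w=i_1\cdots i_m$ ranges over words, $A_w=A^{i_m}\cdots A^{i_1}$, and $S^w$ is the corresponding signature term [21]. The hidden state is $h_t=\Phi^A_th_0$.

### 2.2 Structured linear controlled differential equations

A *structure* is a set $\mathcal A\subseteq\mathbb R^{N\times N}$, and a SLiCE is a system whose matrices lie in $\mathcal A$. Walker et al. consider the following structures.

- **Block-diagonal (BD):** dense diagonal blocks of size at most $b$.
- **DPLR:** a diagonal matrix plus a matrix of rank at most $r$.
- **Sparse:** matrices supported on a random mask, which contains each entry independently with probability $N^{\epsilon-1}$, where $0<\epsilon<1$.
- **Walsh–Hadamard (WH):** matrices $H_ND$ with $D$ diagonal. Here $N=2^\mu$ and $(H_N)_{xy}=N^{-1/2}(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^\mu$.

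We use one mask for all channels. Independent masks are treated in Remark B.1.

## 3 Expressivity

### 3.1 Realisation and emulation

Throughout, $B$ denotes a target system of dimension $n$. The matrix $E\in\mathbb R^{N\times n}$ sets the initial state, and $R\in\mathbb R^{n\times N}$ is a linear readout.

**Definition 3.1 (Realisation).** A system $A$ *realises* $B$ if there are $E,R$ with $RA_wE=B_w$ for every word $w$, including the empty word. A structure realises $B$ if one of its systems does.

By (1), realisation gives $R\Phi^A_tE=\Phi^B_t$ for all paths and all horizons. The same identity holds when both systems are discretised with the Euler steps used in [26].

**Definition 3.2 (Emulation).** A structure $\mathcal A$ *emulates* $B$ if, for every compact $\mathcal K\subset\mathcal X$ and every $\delta>0$, there are $A\in\mathcal A^d$, $E$, and $R$ with

$$
\sup_{\omega\in\mathcal K,\ t\le T}\big\|R\,\Phi^A_t(\omega)E-\Phi^B_t(\omega)\big\|<\delta .
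$$

This is the norm used for maximal expressivity, but the hidden dimension is now fixed before $\mathcal K$ and $\delta$ are chosen. Realisation implies emulation, and both relations are transitive. The set of systems emulated by $\mathcal A$ is closed, because flows depend continuously on their matrices, uniformly on compact sets of paths.

### 3.2 Cost and capacity

**Definition 3.3.** A system $B$ has *cost* at most $s$ if $s\ge\max(n,2)$ and the vector $\sum_iu_iB^ig$ can be computed with $s$ additions and multiplications. The computation may start from real constants, the coordinates of $g$, and arbitrary linear forms in $u$. The *capacity* of a structure is the largest $n$ such that it emulates every system of dimension $n$.

Dense, BD, DPLR, and WH systems of dimension $n$ have cost $O(n^2)$, $O(bn)$, $O(drn)$, and $O(n\log n)$, respectively. We call a family of structures *complete* if every system of cost $s$ is emulated by a member whose cost and number of parameters per channel are $s^{1+o(1)}$.

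The following bound is the benchmark for exact results.

**Proposition 3.4.** *A linear space of matrices which realises every system of dimension $n$ has dimension at least $n^2/2$.*

## 4 SLiCEs at finite hidden dimension

### 4.1 Introduction

This section states the results for each structure. Appendix A develops the common tools, and Appendix B contains the proofs. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 4.2 Block-diagonal and diagonal-plus-low-rank SLiCEs

The *defect* of a matrix $Z$ on a subspace $\mathcal F$ is $\dim(\mathcal F+Z\mathcal F)-\dim\mathcal F$. The *order* of a system $A$ is the least $\rho$ for which there is a complete flag of subspaces on which both $A^1$ and $A^1+A^2$ have defect at most $\rho$.

On the coordinate flag, the defects are the ranks of the lower-left corner blocks. Hence BD systems and systems of bandwidth $b$ have order at most $b$, and DPLR systems have order at most $2r$.

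**Theorem 4.1.**

1. *If every system in $\mathcal A\subseteq\mathbb R^{N\times N}$ has order at most $\rho$, then every system emulated by $\mathcal A$ has order at most $\rho$ and dimension at most $N$.*
2. *Lebesgue-almost every system of dimension $n$ has order at least $(n-1)/7$.*
3. *For every prime $p$ and $n=p^2+p+1$, there is a system of dimension $n$, cost $O(n)$, and order at least $cn$.*

No bound on the weights, the initial state, or the readout is assumed. Consequently, BD and DPLR SLiCEs have capacity $\Theta(b)$ and $\Theta(r)$, whatever their hidden dimension. They need $\Omega(n^2)$ parameters for the targets in part 3, so neither family is complete.

### 4.3 Sparse SLiCEs

**Theorem 4.2.** *Fix $0<\epsilon<1$. Each of the following holds with probability tending to one as $N\to\infty$.*

1. *The sparse structure emulates every system of cost at most $c_\epsilon N/\log N$, for every number of channels.*
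2. *For fixed $d$, it realises every system of dimension at most $c_{\epsilon,d}N^{(1+\epsilon)/2}$.*

One draw of the mask serves all targets. Since the mask has about $N^{1+\epsilon}$ entries, part 2 matches Proposition 3.4 up to a constant, at every sparsity exponent.

### 4.4 Walsh–Hadamard SLiCEs

**Theorem 4.3.** *For every number of channels $d$, the following hold.*

1. *Every system of cost at most $s$ is emulated by the WH structure with $N\le Cs\log^3s$.*
2. *Every system of dimension $n$ is realised by a system $(H_ND^i)_i$ with $N\le512n^3$ and at most $24n^2$ non-zero entries in each $D^i$.*
3. *Every system of dimension $n$ is realised by the WH structure with $N\le Cd^3n^2$.*

Thus, WH-SLiCEs are complete. Suppose that any linear CDE of cost $s$, with a linear readout, approximates a function on a compact set with error below $\delta$. Then so does a WH-SLiCE of cost $O(s\log^4s)$. In this sense, no new structure can improve on the recurrent cost of the WH structure by more than a polylogarithmic factor.

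The construction behind part 2 is explicit. Since the group $A_5$ acts faithfully by rotations of $\mathbb R^3$, Proposition B.3 gives a WH-SLiCE with $N=4096$ and at most 96 non-zero parameters per channel which tracks $A_5$ at every length, in exact arithmetic. The poor length generalisation reported in [26], at a smaller width and with bounded entries, is therefore not inherent to the form $H_ND$.

### 4.5 General masks

For a graph $G$ on $N$ vertices, let $\mathcal A_G$ consist of the matrices supported on the diagonal and on the edges of $G$, in both directions. Write $\operatorname{cap}(G)$ for its capacity. Let $G^{[\beta]}$ be the mask obtained by replacing each permitted entry with a dense $\beta\times\beta$ block. Treewidth and pathwidth are denoted by $\operatorname{tw}$ and $\operatorname{pw}$.

**Theorem 4.4.** *For every graph $G$, every $d\ge2$, and every $\beta\ge3$,*

$$
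c\operatorname{tw}(G)^{1/10}\le\operatorname{cap}(G)\le7\operatorname{pw}(G)+1,
$$

$$
c\operatorname{pw}(G)^{1/11}\le\operatorname{cap}(G^{[\beta]})\le7\beta\,(\operatorname{pw}(G)+1).
$$

*Furthermore, $\operatorname{cap}(G)\ge n$ whenever $G$ has a $3n\times3n$ grid minor.*

Recall that $\operatorname{pw}(G)\le(\operatorname{tw}(G)+1)\log_2N$ [12]. Hence, a family of symmetric masks has capacity $N^{\Omega(1)}$ if and only if it has treewidth $N^{\Omega(1)}$. For example, a path and a square grid both have $O(N)$ parameters, but their capacities are $O(1)$ and $\Theta(\sqrt N)$. Table 1 summarises the results for the named structures.

**Table 1: Comparison at finite hidden dimension, for fixed $d$.** Parameters are counted per channel.

| Structure | Parameters | Capacity | Parameters to emulate every system of cost $s$ |
|---|---|---|---|
| Dense | $N^2$ | $N$ | $\Theta(s^2)$ |
| BD or banded | $O(bN)$ | $\Theta(b)$ | $\Theta(s^2)$ |
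| DPLR | $O(rN)$ | $\Theta(r)$ | $\Theta(s^2)$ |
| Sparse | $O(N^{1+\epsilon})$ | $\Omega(N^{(1+\epsilon)/2})$ | $O((s\log s)^{1+\epsilon})$ |
| WH | $N$ | $\Omega(N^{1/2})$ | $O(s\log^3s)$ |

## 5 Limitations and Future Work

These results concern a single layer with a linear readout, in exact arithmetic. Emulation uses time-channel weights which diverge as $\delta\to0$. The exact constructions have finite weights, but they contain unobserved modes which can grow. We make no claim about floating-point stability or trainability. We also do not reduce the cost of a parallel scan for sparse or WH matrices.

Theorem 4.1 does not exclude approximations whose hidden dimension grows as $\delta\to0$. Similarly, Theorem 4.4 characterises capacity, which is distinct from maximal probabilistic expressivity. Its exponents are unlikely to be sharp. We leave open the case of non-symmetric masks, and whether the pathwidth lower bound holds for $\beta<3$.

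## 6 Conclusion

Structures which are indistinguishable by universality differ greatly at finite size. Walsh–Hadamard and sparse SLiCEs contain dense models at the optimal parameter count, and Walsh–Hadamard SLiCEs emulate every other structure at nearly the same cost. Block-diagonal and DPLR SLiCEs are limited by their block size and rank. For general symmetric masks, the dividing line is set by the width of the underlying graph.

## A Reductions Between Linear CDEs

### A.1 Padding

It is enough to reproduce a system at every $k$-th signature level, provided an auxiliary identity channel is included.

**Lemma A.1.** *Set $B^0=I$. Suppose that, for every word $w$ over $\{0,\dots,d\}$, the matrix $RA_wE$ equals $B_w$ when $k$ divides $|w|$, and zero otherwise. Then $(A^1,\dots,A^d)$ realises $B$.*

*Proof.* Let $E'=\sum_{j=0}^{k-1}(A^0)^jE$. In $RA_wE'$, only the term with $k\mid j+|w|$ survives, and it equals $B_w$. ∎

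### A.2 Fast modes

**Lemma A.2.** *Suppose $e^{tF}\to\Pi$ as $t\to\infty$. Let $A_\gamma=(A^1+\gamma F,A^2,\dots,A^d)$ and $\Pi A=(\Pi A^i)_i$. As $\gamma\to\infty$, $\Phi^{A_\gamma}_t\Pi\to\Phi^{\Pi A}_t\Pi$ uniformly on $\mathcal K\times[0,T]$, for every compact $\mathcal K\subset\mathcal X$.*

*Proof.* The Jordan form gives $e^{tF}\Pi=\Pi$ and $\|e^{tF}-\Pi\|\le C_0e^{-\alpha t}$ for some $C_0,\alpha>0$. Let $Y_\gamma$ and $Y$ denote the two sides, and let $M_t=\sum_iA^i\omega^i_t$. By variation of constants,

$$
Y_\gamma(t)-Y(t)=\int_0^te^{\gamma(t-u)F}\,\mathrm dM_u\,(Y_\gamma-Y)(u)+\int_0^t\big(e^{\gamma(t-u)F}-\Pi\big)\,\mathrm dM_u\,Y(u).
$$

Let $v_\omega(t)$ be the variation of $\omega$ on $[0,t]$. The map $\omega\mapsto v_\omega$ is continuous into $C[0,T]$, so these functions are bounded and equicontinuous over $\mathcal K$. In particular, $Y$ is uniformly bounded. For any $\eta>0$, the second integral is at most a constant times

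$$
v_\omega(t)-v_\omega(\max(t-\eta,0))+e^{-\alpha\gamma\eta}v_\omega(T).
$$

It therefore tends to zero uniformly. Gronwall's inequality with respect to $\mathrm dv_\omega$ completes the proof. ∎

For a square matrix $W$, let $\mathcal A(W)=\{W\Theta:\Theta\text{ diagonal}\}$. Split the coordinates into *terminal* coordinates, indexed by 0, and *internal* coordinates, indexed by 1. When $W_{11}$ is invertible, let

$$
\operatorname{Sch}(W)=W_{00}-W_{01}W_{11}^{-1}W_{10}.
$$

Equivalently, the internal equations $(Wz)_1=0$ determine $z_1$ from $z_0$, and then $(Wz)_0=\operatorname{Sch}(W)z_0$.

**Lemma A.3.**

1. *If the leading principal minors of $W_{11}$ are non-zero, then $\mathcal A(W)$ emulates every system in $\mathcal A(\operatorname{Sch}W)$.*
2. *If $W_{11}$ is invertible, then any mask containing the diagonal and the support of $W$ emulates every system in $\mathcal A(\operatorname{Sch}W)$.*

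*Proof.* There is a diagonal $\Lambda$ such that all eigenvalues of $W_{11}\Lambda$ have negative real part [9]. Indeed, choose its entries in turn. A sufficiently small new entry keeps the existing eigenvalues stable and adds one real eigenvalue near zero. The sign of that eigenvalue can be chosen through the determinant.

Let $F=W\operatorname{diag}(0,\Lambda)$ and $A^i=W\operatorname{diag}(\Theta^i,0)$. Then $A^1+\gamma F\in\mathcal A(W)$, and

$$
e^{tF}\to\Pi=\begin{pmatrix}I&-W_{01}W_{11}^{-1}\\0&0\end{pmatrix},\qquad
\Pi A^i=\begin{pmatrix}\operatorname{Sch}(W)\Theta^i&0\\0&0\end{pmatrix}.
$$

Part 1 follows from Lemma A.2, with $E=R^\top$ the inclusion of the terminal coordinates. For all but finitely many $\tau$, part 1 applies to $W+\tau I$. Letting $\tau\to0$ gives part 2. ∎

### A.3 A universal network

A *weighted permutation* is a permutation matrix times a diagonal matrix, which may be singular.

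**Lemma A.4.** *If $B$ has cost at most $s$ and $M\ge Cs$, then $B$ is realised by $\mathcal A(Q)$ for an $M\times M$ matrix*

$$
Q=L_0(I-L_1-L_2)^{-1}D, \tag{2}
$$

*where $D$ is diagonal, the $L_j$ are weighted permutations, and $L_1+L_2$ is nilpotent.*

*Proof.* We follow Strassen [24]. For each intermediate value $f$ of the computation, let $f_{ab}$ be its part of degree $a$ in $u$ and degree $b$ in $g$. For a product,

$$
(ff')_{01}=f_{00}f'_{01}+f'_{00}f_{01},\qquad
(ff')_{11}=f_{00}f'_{11}+f'_{00}f_{11}+f_{10}f'_{01}+f'_{10}f_{01}.
$$

Hence a linear circuit with $O(s)$ gates computes all the $f_{01}$ from $g$. A second such circuit computes the output from at most $2s$ products of the form $f_{10}f'_{01}$. Thus $B^i=U\Theta^iV$, with $\Theta^i$ diagonal and with $U,V$ computed by linear circuits of size $O(s)$.

Append $I_n$ to the rows of $V$, and pad $U$ and $\Theta^i$ with zeros. Now $V$ is injective and

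$$
(VU\Theta^i)V=VB^i, \tag{3}
$$

so $\mathcal A(VU)$ realises $B$. The same holds for $Q=VU\oplus0$.

Insert copy gates in the circuit for $VU$, so that every node has at most two predecessors and two successors, and each output has its own node. Its weighted adjacency matrix, padded to size $M$, is nilpotent and has at most two non-zero entries in each row and column. A bipartite graph of maximum degree two is a union of two matchings, so this matrix has the form $L_1+L_2$. Let $D$ project onto the input nodes, which are numbered first. Let $L_0$ move the output nodes to the first coordinates and erase the rest. This gives (2). ∎

Let $M=2^\mu$, and index $\mathbb R^M$ by $\mathbb F_2^\mu$. Let $X_j$ be translation by the $j$-th basis vector, and let $X_0=I$.

**Lemma A.5.** *For each $\mu\ge1$ there is a directed multigraph with $O(\mu)$ nodes and degrees bounded by an absolute constant, whose edges $e:a(e)\to b(e)$ have labels $j(e)\in\{0,\dots,\mu\}$, with the following property. For every $Q$ of the form (2) and each $Z\in\{Q,H_MQ\}$, there are diagonal matrices $D_e$ such that*

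$$
W=\sum_e\mathbf e_{b(e)}\mathbf e_{a(e)}^\top\otimes X_{j(e)}D_e-\sum_{a\ne0}\mathbf e_a\mathbf e_a^\top\otimes I_M \tag{4}
$$

*has an invertible internal block and $\operatorname{Sch}(W)=Z$. The terminal coordinates are those of node 0.*

*Proof.* Call $D'+X_jD''$, with $D',D''$ diagonal, a stage in direction $j$. A stage is represented by two parallel edges. Every weighted permutation is a product of $2\mu-1$ stages in the directions $1,\dots,\mu,\dots,1$ [1]. Both $H_M$ and $I$ are products of stages in the directions $1,\dots,\mu$.

The internal equations say that each node other than 0 holds the sum of its incoming values. Join node 0 to node 1 by $D$. Add two chains of stages from node 1 back to itself, which apply $L_1$ and $L_2$. Add a chain from node 1 to node 0, which applies $L_0$ and then $I$ or $H_M$. The internal equations reduce to $z_1=Dz_0+(L_1+L_2)z_1$, where $z_a$ is the value at node $a$. They have a unique solution, and the value arriving at node 0 is $Zz_0$. ∎

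## B Expressivity

### B.1 Parameter count

*Proof of Proposition 3.4.* Suppose $A$ realises $B$. The span of the ranges of the matrices $A_wE$ is $A$-invariant. On this span, $R$ is surjective and satisfies $RA^i=B^iR$. Hence $B$ is a subquotient of $A$. By the Jordan–Hölder theorem, the irreducible subquotients of $A$ form finitely many conjugacy classes. Those of size $n$ each have dimension less than $n^2$.

Let the structure have dimension $P$. The pairs $(A,B)$ in which $B$ is an $n$-dimensional irreducible subquotient of $A$ form a semialgebraic set of dimension less than $dP+n^2$. This set projects onto all irreducible systems, which include a non-empty open subset of $\mathbb R^{dn^2}$. Therefore $P\ge(1-1/d)n^2\ge n^2/2$. ∎

### B.2 Sparse Matrices

We identify a mask with the directed graph which has an edge $x\to y$ for each permitted entry $(y,x)$. Write $p=N^{\epsilon-1}$.

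*Proof of Theorem 4.2, part 1.* Let $\mathcal U$ be the mask consisting of the diagonal and all entries which can be non-zero in (4). It has $O(M\log M)$ vertices and bounded degrees. By Lemmas A.3–A.5, it emulates every system of cost at most $M/C$.

Fix $k\ge3$ with $1/k<\epsilon$. Form $\mathcal U_k$ from the vertices of $\mathcal U$ by adding, for each walk $x_0\to\dots\to x_k$ in $\mathcal U$, a path of length $k$ from $x_0$ to $x_k$ with new internal vertices. Let $B$ be supported on $\mathcal U$, with $B^0=I$. Give the $j$-th edge of this path the weight $B^i_{x_jx_{j-1}}$ in channel $i$.

Let $E=R^\top$ include the original vertices. Then $A_wE=EB_w$ for $|w|=k$, and $RA_wE=0$ when $k\nmid|w|$. By Lemma A.1, $\mathcal U_k$ realises every system supported on $\mathcal U$.

Take the largest power of two $M$ for which $\mathcal U_k$ has at most $N/2$ vertices, so that $M=\Theta_\epsilon(N/\log N)$. It remains to find a copy of $\mathcal U_k$ in the random mask.

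We use [10, Theorem 1.6]. A multiset $\mathcal H$ of subsets of a finite set, each of size at most $\ell$, is *$\kappa$-spread* if every set $S$ lies in at most a fraction $\kappa^{-|S|}$ of its members. In that case, a random subset of density $C\kappa^{-1}\log\ell$ contains a member of $\mathcal H$ with probability tending to one as $\ell\to\infty$.

Let $\mathcal H$ consist of the edge sets of the images of $\mathcal U_k$ under all injections into $\{1,\dots,N\}$. Let $\Delta=O_\epsilon(1)$ be the maximum degree of $\mathcal U_k$. Suppose that $S$ lies in a member of $\mathcal H$ and has $e$ edges, $v$ vertices, and $a$ components. Deleting one edge from each complete added path leaves a forest, so $v-a\ge e(1-1/k)$. There are at most $N^a\Delta^{v-a}$ embeddings of $S$ in $\mathcal U_k$. Since $v\le2e$ and $v-a\le e$, the fraction of members containing $S$ is at most

$$
N^a\Delta^{v-a}(2/N)^v\le\big(4\Delta N^{-1+1/k}\big)^e .
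$$

Thus $\mathcal H$ is $\kappa$-spread with $\kappa=N^{1-1/k}/(4\Delta)$. Since $p\kappa/\log N\to\infty$, the result follows. ∎

*Proof of Theorem 4.2, part 2.* Set

$$
h=\lceil1/\epsilon\rceil,\qquad k=2h+1,\qquad q=\lceil p^{-1/(2h)}\rceil,\qquad L=q^h .
$$

Then $q\le2N^{\epsilon/2}$ and $p^{-1/2}\le L\le2^hp^{-1/2}$. Choose disjoint layers $V_1,\dots,V_k$, each with $N_1=\lfloor N/k\rfloor$ vertices.

A *relay* consists of two complete $q$-ary trees of height $h$ with a common root in $V_{h+1}$. One is directed from its leaves in $V_1$ towards the root. The other is directed from the root to its leaves in $V_k$. Grow $\lfloor N_1/(2L)\rfloor$ disjoint relays greedily from their roots. At each step, a vertex needs $q$ neighbours among at least $N_1/2$ unused vertices of an adjacent layer, and these edges have not been examined. Each step fails with probability $e^{-\Omega(N^\epsilon)}$, so all steps succeed with high probability.

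Label the relays by words in $\{0,\dots,d\}^k$, using each word $m=\Theta_{\epsilon,d}(N^{(1+\epsilon)/2})$ times and discarding any remainder. Write $a\to b$ if an edge joins a leaf of relay $a$ in $V_k$ to a leaf of relay $b$ in $V_1$. These edges have not been examined. The events $a\to b$ are therefore independent, each with probability $1-(1-p)^{L^2}\ge1-1/e$. By the Chernoff bound, with high probability every relay points to at least $m/2$ relays of every label.

Let $B$ have dimension $n\le m/2$, and set $B^0=I$. Assign vectors $r_a\in\mathbb R^n$ to the relays so that any $n$ are independent. We can then choose coefficients $Q_{ba}$, which vanish unless $a\to b$, such that

$$
B_wr_a=\sum_{b\text{ labelled }w}Q_{ba}r_b\qquad\text{for all }a\text{ and }|w|=k.
$$

Suppose $b$ has label $i_1\cdots i_k$. Give one edge witnessing $a\to b$ the weight $Q_{ba}$ in channel $i_1$. For $j\ge2$, give each edge of $b$ entering $V_j$ the weight 1 in channel $i_j$. All other weights are zero. If $\mathbf 1_a$ is the indicator of the leaves of $a$ in $V_k$, then

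$$
A_w\mathbf 1_a=\sum_{b\text{ labelled }w}Q_{ba}\mathbf 1_b\qquad\text{for }|w|=k.
$$

Let $R$ send one such leaf of each relay $a$ to $r_a$, and all other coordinates to zero. Let $E$ be a right inverse of $R$ with range in the span of the $\mathbf 1_a$. For $|w|=k$, this span is $A_w$-invariant and $RA_w=B_wR$ on it. When $k\nmid|w|$, the range of $A_wE$ is supported outside $V_k$. Lemma A.1 completes the proof. ∎

**Remark B.1.** Both parts hold when each channel has an independent mask, with constants depending on $d$. In part 2, each edge carries one channel and can be drawn from that channel's mask. In part 1, use one path for each pair of a walk and a word, and apply the same spread estimate to edges tagged by their channel. Channel 0 is discarded, so it may be given an auxiliary mask.

**Remark B.2.** The dependence on $d$ in part 2 is necessary. Let the $B^i$ be the $n^2$ matrix units, and consider $w\mapsto\mathbf 1^\top B_w\mathbf 1$ on words of length $2l+1$. As a matrix indexed by the odd and the even positions, it has rank $n^{2l}$. A realisation on a mask of maximum degree $K$ writes it as a sum of at most $NK^{2l+1}$ rank-one matrices, one for each walk. Letting $l\to\infty$ gives $K\ge n$.

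### B.3 Walsh–Hadamard Matrices

The matrix $H_{2N}(\operatorname{diag}(\sqrt2,0)\otimes D)$ has leading block $H_ND$ and a zero right half. Hence larger WH structures realise the systems of smaller ones.

**Proposition B.3.** *Let $m$ be a power of two and $N=64m^3$. There are matrices $E,R$ and a linear map $\Delta$, from $\mathbb R^{m\times m}$ to the diagonal matrices with at most $6m^2$ non-zero entries, such that*

$$
R\,H_N\Delta(Y_l)\cdots H_N\Delta(Y_1)\,E=Y_l\cdots Y_1
$$

*for all $l\ge0$ and all $Y_1,\dots,Y_l\in\mathbb R^{m\times m}$.*

*Proof.* Let $\mathbb F=\mathbb F_2^{\log_2m}$. Index $\mathbb R^N$ by $(z,x_0,x_1,x_2)\in\mathbb F_2^6\times\mathbb F^3$, with subscripts read modulo 3. Write the standard basis of $\mathbb F_2^6$ as $f_j,f'_j$, and set

$$
\sigma_j=f_{j-1},\qquad\tau_j=f_j+f'_j,\qquad S_j=\{\sigma_j,\sigma_j+\tau_j\}.
$$

The three sets $S_j$ are disjoint. For $z\in S_i$, we have $z\cdot\tau_j=1$ exactly when $i=j+1$, and in that case $z\cdot\sigma_j=0$. Let $\psi_j=\mathbf e_{\sigma_j}-\mathbf e_{\sigma_j+\tau_j}$. Then

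$$
(H_{64}\psi_j)(z)=\tfrac18(-1)^{z\cdot\sigma_j}\big(1-(-1)^{z\cdot\tau_j}\big)=
\begin{cases}\tfrac14,&z\in S_{j+1},\\0,&z\in S_j\cup S_{j+2}.\end{cases} \tag{5}
$$

Let $\Omega_j=S_j\times\{x:x_{j+2}=0\}$. For $g\in\mathbb R^{\mathbb F}$, let $E_jg$ equal $g(x_j)$ on $\Omega_j$ and zero elsewhere. On $\Omega_j$, give $\Delta(Y)$ the entries $\pm4m(H_mY)_{x_{j+1},x_j}$, with the plus sign when $z=\sigma_j$. Its other entries are zero. Then $\Delta(Y)E_jg=\psi_j\otimes\varphi$, where

$$
\varphi(x)=4m\,(H_mY)_{x_{j+1},x_j}\,g(x_j)\,\mathbf 1[x_{j+2}=0].
$$

For $\xi\in\mathbb F^3$ with $\xi_j=0$, summing over $x_j$ gives

$$
(H_{m^3}\varphi)(\xi)=4m^{-1/2}\sum_{y\in\mathbb F}(-1)^{\xi_{j+1}\cdot y}(H_mYg)(y)=4(Yg)(\xi_{j+1}). \tag{6}
$$

Let $P$ project onto the coordinates in $\Omega_0\cup\Omega_1\cup\Omega_2$. Equations (5) and (6) give $PH_N\Delta(Y)E_j=E_{j+1}Y$. With $E=E_0+E_1+E_2$, it follows that $PH_N\Delta(Y)E=EY$. Since $\Delta(Y)=\Delta(Y)P$, any left inverse $R$ of $E$ with $R=RP$ has the required property. ∎

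Let $J=I_m\otimes H_M$, and let $\mathcal D$ be the algebra of $m\times m$ block matrices whose blocks are diagonal $M\times M$ matrices.

**Proposition B.4.** *For powers of two $m$ and $M$, the WH structure of dimension $64m^3M$ realises every system in $J\mathcal D$.*

*Proof.* An element of $J\mathcal D$ has the form $\sum_yY_y\otimes H_M\mathbf e_y\mathbf e_y^\top$. Associate with it the WH matrix

$$
(H_{64m^3}\otimes H_M)\sum_y\Delta(Y_y)\otimes\mathbf e_y\mathbf e_y^\top=\sum_yH_{64m^3}\Delta(Y_y)\otimes H_M\mathbf e_y\mathbf e_y^\top .
$$

Expand a product of such matrices between $R\otimes I$ and $E\otimes I$, and apply Proposition B.3 to each term. ∎

*Proof of Theorem 4.3, part 1.* Choose a power of two $M=\Theta(s)$ and $Q$ as in Lemma A.4. Take $W$ from Lemma A.5 with $Z=H_MQ$. Multiplying every block row of $W$ by $H_M$ gives a matrix $\widetilde W$ with $\operatorname{Sch}(\widetilde W)=Q$.

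Since $H_MX_jH_M$ is diagonal, $\widetilde W$ is a sum of $O(\log M)$ terms

$$
\mathbf e_{b(l)}\mathbf e_{a(l)}^\top\otimes D'_lH_MD''_l,
$$

with $D'_l,D''_l$ diagonal. Let $m=O(\log M)$ be a power of two which bounds the numbers of terms and nodes. Pad $\widetilde W$ to $m$ blocks with zero terminal rows and columns. Then $\widetilde W=P_1JP_2$, where

$$
P_1=\sum_l\mathbf e_{b(l)}\mathbf e_l^\top\otimes D'_l,\qquad P_2=\sum_l\mathbf e_l\mathbf e_{a(l)}^\top\otimes D''_l
$$

both lie in $\mathcal D$.

Let $W_\tau=(P_1+\tau I)J(P_2+\tau I)$. The matrix $H_2$ has an LU factorisation with invertible factors, and so do its Kronecker powers. Thus the internal block of $J$ has non-zero leading principal minors. These are the leading coefficients of the corresponding minors of $W_\tau$, viewed as polynomials in $\tau$. Hence, for all but finitely many $\tau$, part 1 of Lemma A.3 applies to $W_\tau$ and $P_1+\tau I$ is invertible.

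For such $\tau$ and every diagonal $\Theta$,

$$
(P_1+\tau I)^{-1}W_\tau\Theta\,(P_1+\tau I)=J(P_2+\tau I)\Theta(P_1+\tau I)\in J\mathcal D .
$$

By Proposition B.4, the WH structure of dimension $64m^3M=O(s\log^3s)$ realises every system in $\mathcal A(W_\tau)$. It therefore emulates every system in $\mathcal A(\operatorname{Sch}W_\tau)$. As $\tau\to0$, we have $\operatorname{Sch}(W_\tau)\to Q\oplus0$, and $\mathcal A(Q\oplus0)$ realises $B$. ∎

*Proof of Theorem 4.3, parts 2 and 3.* Pad $B$ with zeros so that its dimension is a power of two, which less than doubles it. Part 2 is then Proposition B.3.

For part 3, let $M=n^2$, $\iota_0g=g\otimes\mathbf e_0$, and $\iota_1g=\mathbf e_0\otimes g$. For $Y\in\mathbb R^{n\times n}$, let $D_0(Y)$ be diagonal, with entry $n(H_nYH_n)_{yx}$ at the coordinate $(x,y)$. Define $D_1(Y)$ by exchanging the two tensor factors. Since $(H_M\iota_0g)(x,y)=n^{-1/2}(H_ng)(x)$, a direct calculation gives

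$$
\iota_{1-a}^\top H_MD_a(Y)H_M\iota_a=Y,\qquad a\in\{0,1\}. \tag{7}
$$

Set $B^0=I$. Use $2(d+2)$ blocks, named $a$ and $(a,j)$ for $a\in\{0,1\}$ and $0\le j\le d$. Let $A^i$ send block $a$ to block $(a,i)$ by $H_M\iota_a\iota_a^\top$, and block $(a,j)$ to block $1-a$ by $H_MD_a(B^iB^j)$. After padding, $A^i\in J\mathcal D$ with $m<4(d+2)$.

Let $E$ apply $\iota_0$ into block 0. Let $R$ act as $\iota_a^\top$ on block $a$, and as zero on the blocks $(a,j)$. By (7), $RA_wE=B_w$ for even $|w|$, and it vanishes for odd $|w|$. Lemma A.1 and Proposition B.4 give $N=64m^3n^2=O(d^3n^2)$. ∎

### B.4 Block-Diagonal and Diagonal-Plus-Low-Rank Matrices

Exponentiation can increase the defect, but shifting and inversion preserve it, since $\dim(\mathcal F+Z^{-1}\mathcal F)=\dim(Z\mathcal F+\mathcal F)$. We therefore convert convergence of flows into convergence of resolvents. This has to be done on a bounded time interval, with no bound on the matrices. Limits in $k$ below are taken along a fixed free ultrafilter, and "almost all $k$" refers to that ultrafilter.

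**Lemma B.5.** *Let $Z_k$ be any real $\nu\times\nu$ matrices, and let $\tau>0$. For all but finitely many $\lambda\in\mathbb R$, there are uniformly bounded functions $\kappa_k:[0,\tau]\to\mathbb R$ such that, for almost all $k$,*

$$
(\lambda I-Z_k)^{-1}=\int_0^\tau\kappa_k(t)\,e^{tZ_k}\,\mathrm dt .
$$

*Proof.* Let $\eta=\tau/\nu$ and $Y=e^{\eta(Z_k-\lambda I)}$. Let $\chi$ be the characteristic polynomial of $Y$, with roots $y_1,\dots,y_\nu$. Define

$$
\psi(y)=\frac{\chi(1)-\chi(y)}{1-y}=\sum_{l<\nu}\psi_ly^l .
$$

By the Cayley–Hamilton theorem,

$$
(\lambda I-Z_k)\,\psi(Y)\int_0^\eta e^{t(Z_k-\lambda I)}\,\mathrm dt=(I-Y)\psi(Y)=\chi(1)I .
$$

If $\chi(1)\ne0$, we may take $\kappa_k(t)=\psi_le^{-\lambda t}/\chi(1)$ on $[l\eta,(l+1)\eta)$. Each $\psi_l$ is a sum of coefficients of $\chi$, so

$$
\frac{|\psi_l|}{|\chi(1)|}\le\prod_j\frac{1+|y_j|}{|1-y_j|}.
$$

The eigenvalues of $e^{\eta Z_k}$ have $\nu$ limits on the Riemann sphere. If $e^{\eta\lambda}$ is not one of them, no $y_j$ tends to 1. The product then has a finite limit. ∎

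*Proof of Theorem 4.1, part 1.* Suppose $\mathcal A$ emulates $B$. Let $\mathcal K_k$ be the compact set of paths with at most $k$ linear pieces, each of velocity $\mathbf e_1$ or $\mathbf e_1+\mathbf e_2$. Choose $A_k,E_k,R_k$ with error less than $1/k$ on $\mathcal K_k$. Put

$$
Z_k^1=A_k^1,\qquad Z_k^2=A_k^1+A_k^2,\qquad Z^1=B^1,\qquad Z^2=B^1+B^2 .
$$

For every word $a_1\cdots a_m$ over $\{1,2\}$,

$$
R_k\,e^{t_mZ_k^{a_m}}\cdots e^{t_1Z_k^{a_1}}E_k-e^{t_mZ^{a_m}}\cdots e^{t_1Z^{a_1}}\longrightarrow0, \tag{8}
$$

uniformly for $t_1,\dots,t_m\in[0,T/m]$.

Apply Lemma B.5 to $Z_k^a\oplus Z^a$ with $\tau=T/m$, for both values of $a$ and all $m$. Choose $\lambda$ outside the countably many exceptional values. Let $\Psi^a=(\lambda I-Z^a)^{-1}$ and $\Psi_k^a=(\lambda I-Z_k^a)^{-1}$, setting the latter to zero for the negligible set of $k$ where it is undefined. Integrating (8) against the product of the kernels gives

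$$
R_k(\Psi_k)_wE_k\longrightarrow\Psi_w\qquad\text{for every word }w. \tag{9}
$$

For a sequence $x=(x_k)$ in $\mathbb R^N$ and $g\in\mathbb R^n$, write $x\rightsquigarrow g$ if $R_k(\Psi_k)_wx_k\to\Psi_wg$ for every $w$. This relation is linear, and $x\rightsquigarrow g$ implies $(\Psi_k^ax_k)\rightsquigarrow\Psi^ag$. For a sequence of subspaces $\mathcal F=(\mathcal F_k)$, define the subspace

$$
\mathcal F^\infty=\{g:\ x\rightsquigarrow g\text{ for some }x\text{ with }x_k\in\mathcal F_k\}.
$$

We claim that if each $\mathcal G_k\subseteq\mathcal F_k$ has codimension at most $r$, then $\mathcal G^\infty$ has codimension at most $r$ in $\mathcal F^\infty$. Take $x^{(l)}\rightsquigarrow g_l$ with $x^{(l)}_k\in\mathcal F_k$, for $0\le l\le r$. There are unit vectors $\alpha_k\in\mathbb R^{r+1}$ with $\sum_l\alpha_{k,l}x^{(l)}_k\in\mathcal G_k$. Their limit $\alpha$ is a unit vector, and $\sum_l\alpha_lg_l\in\mathcal G^\infty$. Thus any $r+1$ vectors of $\mathcal F^\infty$ are dependent modulo $\mathcal G^\infty$, which proves the claim.

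Let $(\mathcal F_{k,j})_{j=0}^N$ be a flag witnessing that $A_k$ has order at most $\rho$. We have $\mathcal F_0^\infty=0$, and $\mathcal F_N^\infty=\mathbb R^n$ by (9). By the claim, successive spaces $\mathcal F_j^\infty$ differ in dimension by at most one. Hence $n\le N$, and removing repetitions leaves a complete flag.

The space $\mathcal G_k=\{x\in\mathcal F_{k,j}:\Psi_k^ax\in\mathcal F_{k,j}\}$ has codimension at most $\rho$ in $\mathcal F_{k,j}$. Therefore $\mathcal G^\infty$ has codimension at most $\rho$ in $\mathcal F_j^\infty$, and $\Psi^a\mathcal G^\infty\subseteq\mathcal F_j^\infty$. So $\Psi^a$, and hence $Z^a$, has defect at most $\rho$ on the limiting flag. ∎

*Proof of Theorem 4.1, part 2.* Let $l=\lfloor n/2\rfloor$ and $\rho<2l/7$. Having defect at most $\rho$ on a given $l$-dimensional subspace is a condition of codimension $(l-\rho)(n-l-\rho)$ on a matrix. For two matrices, the codimension is

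$$
2(l-\rho)(n-l-\rho)\ge2(5/7)^2\,l(n-l)>l(n-l).
$$

This exceeds the dimension of the Grassmannian. Hence almost no pair admits such a subspace, and the order is almost surely at least $2l/7\ge(n-1)/7$. ∎

*Proof of Theorem 4.1, part 3.* We use the following theorem of Lubotzky and Zelmanov [16]. If a group with property (T) has a finite generating set $S$, there is $\alpha>0$ such that

$$
\dim\Big(\mathcal F+\sum_{g\in S}\pi(g)\mathcal F\Big)\ge(1+\alpha)\dim\mathcal F
$$

for every finite-dimensional irreducible unitary representation $\pi$ and every subspace $\mathcal F$ of at most half the dimension.

The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) [11]. It is generated by a cyclic permutation matrix and one elementary matrix. Let $P_1,P_2$ be the permutation matrices by which these act on the $n$ points of the projective plane over $\mathbb F_p$. Set $B^1=P_1$ and $B^2=P_2-P_1$, with all other channels zero. This system has cost $O(n)$.

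The action is doubly transitive, so the zero-sum functions form an irreducible complex representation. The restriction of $B$ to the real zero-sum functions is realised by $B$. By part 1, its order is at most the order $\rho$ of $B$. Complexifying a middle member of its flag gives $2\rho\ge\alpha\lfloor(n-1)/2\rfloor$. ∎

### B.5 General Masks

**Proposition B.6.** *If $G'$ is a minor of $G$, then $\mathcal A_G$ emulates every system in $\mathcal A_{G'}$.*

*Proof.* Deletions only set weights to zero. To contract an edge $xy$, take $F=-(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^\top\in\mathcal A_G$. Then $e^{tF}\to ER$, where $R$ averages the coordinates $x$ and $y$, $E$ duplicates the merged coordinate, and $RE=I$. By Lemma A.2, $\mathcal A_G$ emulates $(RA^iE)_i$ for all $A^i\in\mathcal A_G$. The map $A\mapsto RAE$ is onto $\mathcal A_{G/xy}$. ∎

**Proposition B.7.** *The $3n\times3n$ grid has capacity at least $n$.*

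*Proof.* Define $U$ and $V$ by $(Uy)_i=\sum_jy_{ij}$ and $(Vg)_{ij}=g_j$. Every $n\times n$ matrix equals $U\Theta V$, where the diagonal matrix $\Theta$ lists its entries. By (3), $\mathcal A(VU)$ realises every system of dimension $n$. By Lemma A.3, it suffices to obtain $VU$ as a Schur complement on the grid.

Divide the grid into $3\times3$ cells $(i,j)$. We send row sums towards the diagonal and then broadcast them along the columns.

In an off-diagonal cell, let $a,a'$ be the top and bottom midpoints, with $a$ nearer the diagonal. Let $b,b'$ be the left and right midpoints, with $b'$ nearer the diagonal. The corner between $a$ and $b$ is the terminal, with input $y_{ij}$ and output $a$. Impose the following internal equations.

- The vertex $a$ copies the facing midpoint of the adjacent cell.
- The vertex $b$ holds $y_{ij}$ plus the facing midpoint of the adjacent cell, if there is one.
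- The centre holds $u=a+b$. Then $a'=u-b$ and $b'=u-a$, where $b$ and $a$ are relayed through the intervening corners.

In a diagonal cell, the terminal is the top-left corner. The left and right midpoints copy their facing midpoints, taken to be zero when absent, and $y_{ii}$ is added on the left. The centre holds their sum. The top and bottom midpoints copy the centre, and the output is the top midpoint. All unused corners are set to zero.

Each equation involves only a vertex and its grid neighbours. The equations force $a'=a$ and $b'=b$, so they have a unique solution. The output of cell $(i,j)$ is $\sum_ly_{jl}=(VUy)_{ij}$. ∎

**Proposition B.8.** *If $G$ has a complete binary tree of height $2n$ as a minor, then $\operatorname{cap}(G^{[3]})\ge n$.*

*Proof.* Assume $n\ge2$, as the case $n=1$ is trivial. We unfold the state-elimination recursion of [17]. Let $x,y$ be vertices, possibly equal, with labels in $\{1,\dots,n\}$. The network $\mathcal N_0(x,y)$ is the edge $x\to y$. The network $\mathcal N_l(x,y)$ consists of a new vertex $z$ labelled $l$ and the networks

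$$
\mathcal N_{l-1}(x,y),\quad\mathcal N_{l-1}(x,z),\quad\mathcal N_{l-1}(z,z),\quad\mathcal N_{l-1}(z,y),
$$

whose new vertices are disjoint.

Consider the non-empty walks from $x$ to $y$ whose intermediate vertices are all new. Reading labels maps them bijectively onto the non-empty walks between the labels of $x$ and $y$, in the complete directed graph with loops, whose intermediate vertices are at most $l$. This follows by induction, splitting each walk at its intermediate visits to $l$.

Take $\mathcal N_{n-1}(x,x)$ with $x$ labelled $n$. Give each edge from label $j$ to label $j'$ the weight $B^i_{j'j}$ in channel $i$. The bijection gives $\mathbf e_x^\top A_w\mathbf e_x=\mathbf e_n^\top B_w\mathbf e_n$ for all $w$.

For generic $B$, the vectors $B_u\mathbf e_n$ span $\mathbb R^n$, and the covectors $\mathbf e_n^\top B_v$ span its dual. Choosing bases of each kind and applying the identity to the words $uwv$ shows that $A$ realises $B$. By closure, this mask emulates every system of dimension $n$.

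The sets $\{x,y,z\}$ form a tree decomposition of the network, on a 4-ary tree $\mathcal T$ of height at most $n$. Contracting the copies of each vertex shows that the network is a minor of $\mathcal T^{[3]}$. Since $\mathcal T$ is a minor of $G$, the graph $\mathcal T^{[3]}$ is a minor of $G^{[3]}$. Proposition B.6 completes the proof. ∎

*Proof of Theorem 4.4.* Order the vertices by their first appearance in an optimal path decomposition. Any vertex of a prefix with a neighbour outside that prefix lies in the first bag containing the next vertex. There are at most $\operatorname{pw}(G)$ such vertices, so every system in $\mathcal A_G$ has order at most $\operatorname{pw}(G)$. Theorem 4.1 gives $\operatorname{cap}(G)\le7\operatorname{pw}(G)+1$. The second upper bound follows from $\operatorname{pw}(G^{[\beta]})\le\beta(\operatorname{pw}(G)+1)-1$.

The statement about grid minors follows from Propositions B.6 and B.7. By [4], treewidth at least $Cg^{10}$ forces a $g\times g$ grid minor. Hence $\operatorname{cap}(G)<n$ implies $\operatorname{tw}(G)=O(n^{10})$. Taking $n=\operatorname{cap}(G)+1$, and noting that $\operatorname{cap}(G)\ge1$, gives the first lower bound.

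Finally, [12, Theorem 1.1] states that a graph of treewidth $t-1$ either has pathwidth at most $th+1$ or contains a subdivision of a complete binary tree of height $h+1$. Let $n=\operatorname{cap}(G^{[\beta]})+1$. Since $G$ and $G^{[3]}$ are subgraphs of $G^{[\beta]}$, we have $\operatorname{tw}(G)=O(n^{10})$, and Proposition B.8 excludes a binary tree of height $2n$. Therefore $\operatorname{pw}(G)=O(n^{11})$, which is the second lower bound. ∎
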